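# Instance-Optimal Spectral Sparsification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every weighted graph on $n$ vertices has an $\varepsilon$-spectral sparsifier with $O(n/\varepsilon^2)$ edges, but a particular graph may have far sparser ones. We give a deterministic polynomial-time algorithm that comes within a factor $O(\log^9(n/\varepsilon))$ of the sparsest one, for every graph and with no loss in $\varepsilon$. The ratio implied by earlier constructions is $O(\min\{n,1/\varepsilon^2\})$.

The guarantee holds even against the sparsest *symmetric matrix* that approximates the Laplacian. Thus new edges and negative weights save at most a polylogarithmic factor, and we show that they can save a factor $\Omega(\sqrt{\log n})$. The algorithm is a discrepancy walk guided by matrix multiplicative weights. Our main technical result shows that the existence of a sparse approximation bounds the local norms paid by this walk.

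# 1 Introduction

Spectral sparsification [ST11] replaces a graph by a sparser one with nearly the same Laplacian quadratic form. Let $G$ be a connected weighted graph on $n$ vertices. We call a symmetric matrix $M$ an *$\varepsilon$-approximation* of $G$ if

$$(1-\varepsilon)L_G\preceq M\preceq(1+\varepsilon)L_G .$$

An *$\varepsilon$-sparsifier* is a reweighted subgraph whose Laplacian is an $\varepsilon$-approximation.

Spielman and Srivastava [SS11] obtained $\varepsilon$-sparsifiers with $O(n\log n/\varepsilon^2)$ edges. Batson, Spielman and Srivastava [BSS14] reached the worst-case optimum $O(n/\varepsilon^2)$. Allen-Zhu, Liao and Orecchia recovered this bound from regret minimization over density matrices. They also observed that their algorithm can stop early, with fewer edges, on some inputs [ALO15, footnote 5]. This raises the question we study: *can an algorithm use about as few edges as its input permits?*

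Let $\mathrm{opt}_\varepsilon(G)$ be the least number of edges in an $\varepsilon$-sparsifier of $G$. Let $\mathrm{nnz}_\varepsilon(G)$ be the least number of nonzero entries in any $\varepsilon$-approximation. For $\varepsilon\le\frac12$ we have $n\le \mathrm{nnz}_\varepsilon(G)\le4\,\mathrm{opt}_\varepsilon(G)$.

**Theorem 1.** *There is a deterministic polynomial-time algorithm that, given a connected weighted graph $G$ and $\delta\in(0,\frac12]$, returns a $\delta$-sparsifier whose number of edges is at most*

$$O\big(\log^9(n/\varepsilon)\big)\cdot(\varepsilon/\delta)^2\cdot \mathrm{nnz}_\varepsilon(G)\qquad\text{for every }\varepsilon\in[\delta,\tfrac12].$$

*In particular, it has $O(\log^9(n/\delta))\cdot\mathrm{opt}_\delta(G)$ edges.*

The weights are arbitrary positive reals. Time is measured in exact real arithmetic, including eigendecompositions and elementary functions. The ratio improves on $1/\varepsilon^2$ once $\varepsilon\le\log^{-5}n$, and at $\varepsilon=n^{-1/2}$ it replaces $n$ by $\mathrm{polylog}\,n$. We have not optimized the exponent or the running time.

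Theorem 1 has two structural consequences. First, a Laplacian that is close to any sparse matrix is equally close to a subgraph that is nearly as sparse. Second, halving the error multiplies the optimal size by at most a polylogarithmic factor. The next theorem shows that some power of $\log n$ is necessary in the first statement, and that the second is specific to graphs.

**Theorem 2.** *(a) For infinitely many $n$ there are a graph $G$ and $\varepsilon=\Theta(1/\sqrt{\log n})$ with $\mathrm{nnz}_\varepsilon(G)\le5n$ and $\mathrm{opt}_\varepsilon(G)=\Omega(n\sqrt{\log n})$.*

*(b) For infinitely many $n$ there are a positive definite, diagonally dominant $n\times n$ matrix and an $\varepsilon>0$ such that the matrix has a diagonal $\varepsilon$-approximation, while all its $\varepsilon/8$-approximations have $\Omega(n^2)$ nonzero entries.*

## 1.1 From Sparse Approximations to Small Local Norms

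In the regret analysis of matrix multiplicative weights, a feedback matrix $B$ costs the squared local norm $X\bullet B^2$, where $X$ is the current density matrix. An algorithm can keep removing edges as long as some change of the edge weights has small local norm. We must therefore show that a sparse approximation $M$, which the algorithm never sees, forces such a change to exist for every $X$.

**Test Functions.** Suppose $x,y\ge0$ have disjoint supports and $M$ has no entry between them. Then $x^T(M-L_G)y$ is a sum of nonnegative terms, one for each edge between the supports. So few edges can be far from the support of $M$. This resembles Roth's lower bound in geometric discrepancy [Rot54].

Adding up such tests one at a time loses too much, because each $y$ may have energy of order $n$. We construct the functions $y$ so that they are all close in energy to one common function, which is paid for only once (Section 3). It follows that, up to a small residual, the edge matrices lie in a space of dimension about $\mathrm{nnz}_\varepsilon(G)$ (Section 5). A walk that cancels this space has small local norms (Section 6).

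**Previous Work.** Later constructions of sparsifiers [LS17, RR20, JRT24, LWZ25] improve the running time or preserve additional structure, with the same worst-case size. The lower bounds of [BSS14, ST18] concern particular families of graphs. Srivastava and Trevisan [ST18] point out that their bound needs the sparsifier to be a subgraph. For additive entrywise sparsification of matrices, [AKL13] compares sampling distributions, and [BKKS21] gives worst-case bounds in terms of numerical sparsity. We know of no earlier guarantee relative to $\mathrm{opt}_\varepsilon(G)$ beyond what follows from $\mathrm{opt}_\varepsilon(G)\ge n-1$.

| Paper | Graphs | Ratio to $\mathrm{opt}_\varepsilon(G)$ |
|---|---|---|
| [BSS14, ALO15, LS17, RR20, JRT24, LWZ25] | all | $O(\min\{n,1/\varepsilon^2\})$ |
| **Theorem 1** | all | $O(\log^9(n/\varepsilon))$ |

Table 1: Approximation ratios for the sparsest sparsifier.

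Several of our ingredients are known. Sparsification by repeated partial coloring is due to Reis and Rothvoss [RR20]. Our walk follows the deterministic walks of [LRR17, PV23, LWZ25], with the hyperbolic cosine potential of [Zou12]. Work on Eulerian sparsification [JSSTZ25, PSZZ26] combines resistance partitions with linear constraints. Our partitions come from [CKR04, FRT04, MN07]. The new parts are Theorem 3.2 and the comparison with an unknown sparse matrix in Theorem 5.1.

## 1.2 Extensions

**A Formula for Expanders.** For regular weighted expanders the logarithms disappear. Section 4 determines $\mathrm{opt}_\varepsilon(G)$ up to a constant factor, for every $\varepsilon$, from the sorted edge weights at each vertex.

**Sums of Rank-One Matrices.** The results of [BSS14, ALO15] hold for all sums of rank-one PSD matrices. Theorem 1 does not extend to that setting, since the matrix in Theorem 2(b) is such a sum.

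# 2 Preliminaries

We write $X\bullet Y=\mathrm{Tr}(XY)$, and $\|X\|$ for the spectral norm. Distances between matrices, written $\mathrm{dist}$, are in the Frobenius norm. A *density matrix* is a PSD matrix of trace one.

Let $G=(V,E,w)$ have $n\ge2$ vertices and Laplacian $L$. The *energy* of $f:V\to\mathbb R$ is $\mathcal E(f)=f^TLf$. Its square root is a seminorm, and $\mathcal E(\max\{f,g\})\le\mathcal E(f)+\mathcal E(g)$. We write $w(\partial K)$ for the total weight of the edges leaving $K$. If $M$ is an $\varepsilon$-approximation and $Z=M-L$, then

$$|x^TZy|\le\varepsilon\sqrt{\mathcal E(x)\mathcal E(y)}\qquad\text{for all }x,y. \tag{2.1}$$

**Resistances.** Let $\Gamma_v=(L^\dagger)^{1/2}\mathbf e_v$. The metric $\rho(a,b)=\|\Gamma_a-\Gamma_b\|$ is the square root of the effective resistance. For $e=\{a,b\}$ put $A_e=(\Gamma_a-\Gamma_b)(\Gamma_a-\Gamma_b)^T$. We use three standard facts.

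- We have $|f(a)-f(b)|\le\rho(a,b)\sqrt{\mathcal E(f)}$, with equality if $f$ is harmonic outside $\{a,b\}$.
- The sum $\sum_ew_eA_e$ is the projection onto $\mathbf 1^\perp$. Its trace gives Foster's identity $\sum_ew_e\rho(e)^2=n-1$.
- The Schur complement of $L$ onto $N\subseteq V$ is the Laplacian of a connected graph on $N$ with the same resistances. Its quadratic form is the energy of the harmonic extension from $N$.

**Two Cited Results.** Below, $B(v,t)$ is the closed ball of radius $t$.

**Lemma 2.1** ([MN07, Lemma 3.1]). *For every finite metric space and $\Delta>0$, there is a random partition into sets of diameter at most $\Delta$ with the following property. For every point $v$ and $0<t\le\Delta/8$, the ball $B(v,t)$ lies in a single part with probability at least $\big(|B(v,\Delta/8)|/|B(v,\Delta)|\big)^{16t/\Delta}$.*

**Lemma 2.2** ([KLS20, Theorem 1.4]). *For rank-one PSD matrices $B_1,\dots,B_m$ there are signs $x_i\in\{\pm1\}$ with $\|\sum_ix_iB_i\|\le4\|\sum_iB_i^2\|^{1/2}$.*

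Lemma 2.2 is used only in Section 4.

# 3 Test Functions in the Resistance Metric

A vertex cannot always be separated from distant vertices by a function of small energy. The center of a star is an example. The next lemma says that it can be, once the vertices are split into a few classes.

**Lemma 3.1.** *Let $P\subseteq V$ and $\sigma>0$. There are a partition of $P$ into at most $\lceil\log_2n\rceil$ classes and functions $\varphi_t:V\to[0,\sigma]$, for $t\in P$, such that $\varphi_t(t)=\sigma$, $\mathcal E(\varphi_t)\le16$, and $\varphi_t(a)=0$ whenever $a$ is in the class of $t$ and $\rho(a,t)\ge3\sigma$.*

The proof is in Appendix A. We use the lemma to build substitutes for the distance functions $\rho(\cdot,T)$ that all lie close to a single function.

**Theorem 3.2.** *Let $\emptyset\ne P\subseteq K\subseteq V$, let $\eta>0$, and let $D=2^p\eta$ for an integer $p\ge0$. Assume $w(\partial K)\le D^{-2}$, and put $q=(p+1)\lceil\log_2n\rceil$. There is a function $g$ with $\mathcal E(g)\le17q^2|P|$ and the following property. For every nonempty $T\subseteq K$ there are a set $T'\supseteq T$ with $|T'|\le2q|T|$ and a function $f\ge0$ such that*

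1. *$f$ vanishes on $T$ and outside $K$, and is $9q$-Lipschitz with respect to $\rho$;*
2. *$\mathcal E(g-f)\le17q^2|T|$;*
3. *$\min\{\rho(a,T'),D\}\le6f(a)+58q\eta$ whenever $\rho(a,P)\le\eta$.*

*Proof.* Apply Lemma 3.1 to $P$ for each $\sigma\in\{\eta,2\eta,\dots,D\}$. This gives at most $q$ pairs $(\sigma,C)$ of a scale and a nonempty class. Set each resulting function $\varphi^\sigma_t$ to zero outside $K$. Its energy is then at most $16+\sigma^2w(\partial K)\le17$, so it is $\sqrt{17}$-Lipschitz. Define

$$g_{\sigma,C}=\max_{t\in C}\varphi_t^\sigma,\qquad g=\sum_{\sigma,C}g_{\sigma,C}.$$

Each summand has energy at most $17|P|$, which gives the bound on $\mathcal E(g)$.

Now fix $T$. For each pair $(\sigma,C)$ and each $v\in T$, choose $t(v)\in C$ attaining the maximum in $g_{\sigma,C}(v)$. Put

$$f_{\sigma,C}=g_{\sigma,C}-\max_{v\in T}\varphi^\sigma_{t(v)},\qquad f=\sum_{\sigma,C}f_{\sigma,C}.$$

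Let $T'$ consist of $T$ and all the chosen points. Each $f_{\sigma,C}$ is nonnegative, vanishes on $T$ and outside $K$, and is $2\sqrt{17}$-Lipschitz. This proves item 1. The function $g-f$ is a sum of at most $q$ maxima, each of at most $|T|$ functions. This proves item 2.

For item 3, first take $a\in P$ with $\rho(a,T')\ge3\eta$. Let $\sigma$ be the largest scale with $3\sigma\le\rho(a,T')$, and let $C$ be the class of $a$ at that scale. Every function chosen for $(\sigma,C)$ vanishes at $a$, so

$$f(a)\ge f_{\sigma,C}(a)=\sigma\ge\tfrac16\min\{\rho(a,T'),D\}.$$

Hence $\min\{\rho(\cdot,T'),D\}\le6f+3\eta$ on all of $P$. Moving a distance $\eta$ from $P$ adds at most $\eta+54q\eta$ to the error. □

# 4 Warm-Up: Regular Expanders

On a regular expander, rows of the matrix serve as test functions, and the constant function plays the role of $g$. Assume that all weighted degrees equal 1, and let $\gamma$ be the second smallest eigenvalue of $L$. Fix $\varepsilon\in(0,\frac12]$. For each vertex $b$, let $T_b$ be a smallest set containing $b$ with

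$$w(b,V\setminus T_b)\le2\varepsilon\sqrt{|T_b|}.$$

This set is found by sorting the edges at $b$. Put $t_b=|T_b|$ and $k=\sum_bt_b$.

**Theorem 4.1.** *We have $k\le\mathrm{nnz}_\varepsilon(G)\le4\,\mathrm{opt}_\varepsilon(G)=O(k/\gamma^2)$.*

*Proof.* For $T\ni b$ we have $w(b,V\setminus T)=\mathbf e_b^TL\mathbf 1_T$. Every $\varepsilon$-approximation $M$ satisfies $\|M-L\|\le2\varepsilon$ and $M\mathbf 1=0$. Let $T$ be the support of row $b$ of $M$. Then $b\in T$ and $\mathbf e_b^TM\mathbf 1_T=0$, so $w(b,V\setminus T)\le2\varepsilon\sqrt{|T|}$. Thus $|T|\ge t_b$, which proves the lower bound.

For the upper bound, suppose that $h$ is the weight vector of an $\varepsilon$-sparsifier with $m>2^{18}k/\gamma^2$ edges. The same identity gives $h(b,V\setminus T_b)\le4\varepsilon\sqrt{t_b}$. Call an edge *light at $b$* if it joins $b$ to $V\setminus T_b$ and has weight at most $16\varepsilon k/(m\sqrt{t_b})$. At most $t_b+t_bm/(4k)$ edges at $b$ are not light at $b$. So the set $S$ of edges that are light at both ends has size at least $m-k-m/4\ge m/2$.

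At each vertex, the squared weights of the edges in $S$ sum to at most $64\varepsilon^2k/m$. Since $A_e^2\preceq(2/\gamma)A_e$, we get

$$\Big\|\sum_{e\in S}h_e^2A_e^2\Big\|\le\frac{256\,\varepsilon^2k}{\gamma^2m}.$$

Take the signs $x_e$ from Lemma 2.2, negated if necessary so that at least half are $-1$. Replace $h_e$ by $(1+x_e)h_e$ on $S$. This deletes at least $m/4$ edges and adds error at most $64\varepsilon\gamma^{-1}\sqrt{k/m}$.

Start from $h=w$ and repeat while $m>2^{18}k/\gamma^2$. The accumulated error never exceeds $\frac\varepsilon8\sum_{j\ge0}(3/4)^{j/2}<\varepsilon$, so every round is justified. □

# 5 The Structure of Sparsifiable Graphs

In a general graph, distinct edges can have nearly parallel matrices $A_e$, and a good sparsifier may exploit cancellations among them at many scales. The next theorem captures these cancellations in a subspace. From now on let $\lambda=\log_2(4n/\varepsilon)$.

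**Theorem 5.1.** *Let $0<\varepsilon\le2$ and $k\ge n$. Suppose that $G$ has an $\varepsilon$-approximation $M$ with at most $k$ nonzero entries. Then for every density matrix $U$ and every $E_0\subseteq E$, there are a set $E_1\subseteq E_0$ with $|E_1|\ge|E_0|/2$ and a subspace $W\subseteq\mathbb R^{n\times n}$ such that*

$$\dim W=O(\lambda^3k),\qquad\sum_{e\in E_1}w_e\,\mathrm{dist}(A_eU^{1/2},W)=O(\lambda^4\varepsilon\sqrt k).$$

The rest of this section is the proof. Put $F_v=(nU)^{1/2}\Gamma_v$, and define a metric $\ell$ on $V$ by $\ell(a,b)^2=\rho(a,b)^2+\|F_a-F_b\|^2$. For $e=\{a,b\}$ write $\ell_e=\ell(a,b)$. Then

$$\sqrt n\,A_eU^{1/2}=(\Gamma_b-\Gamma_a)(F_b-F_a)^T,\qquad\sum_ew_e\ell_e^2\le2n. \tag{5.1}$$

We use the parameters

$$\beta=160\ln n,\qquad s=\lceil\log_2(2\beta n/\varepsilon)\rceil,\qquad\Delta_i=8^i,\qquad r_i=\frac{\Delta_i}{4\beta}\quad(i\in\mathbb Z).$$

Both $\beta$ and $s$ are $O(\lambda)$.

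**Cells.** Consider nested partitions $\mathcal P_i$ of $V$, where the *cells* of $\mathcal P_i$ have $\ell$-diameter at most $\Delta_i$, and $\mathcal P_i=\{V\}$ for large $i$. Cells at different levels are regarded as distinct. Write $\mathcal P_i(v)$ for the cell containing $v$. Say that $v$ is *padded at level $i$* if the $\ell$-ball $B(v,4r_i)$ lies in $\mathcal P_i(v)$.

For $J\in\mathcal P_i$, fix a center $z_J\in J$. Let $d_J(v)=\ell(v,V\setminus J)$, which is infinite if $J=V$. Define

$$\phi_J=\min\{1,d_J/r_i\},\qquad\psi_J=\min\{1,(d_J/r_i-2)_+\},\qquad \mathsf{cost}(J)=\Delta_i^2\big(\mathcal E(\phi_J)+\mathcal E(\psi_J)\big).$$

Both functions vanish outside $J$, and $\phi_J=1$ wherever $\psi_J>0$.

**Claim 5.2.** *The partitions can be chosen so that $\sum_J\mathsf{cost}(J)=O(\beta^2n)$, summed over all levels, and at least half of the edges of $E_0$ have both ends padded at every level.*

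This follows from Lemma 2.1, as shown in Appendix A. Let $E_1$ be the set of these edges.

For $e=\{a,b\}\in E_1$, let $j(e)$ be the highest level that separates $a$ from $b$. Padding gives

$$\Delta_{j(e)}<\beta\ell_e. \tag{5.2}$$

For each of the $s$ levels $i$ with $j(e)-s<i\le j(e)$, assign the ordered pair $(a,b)$ to the cell $\mathcal P_i(b)$, and assign $(b,a)$ to $\mathcal P_i(a)$. Let $E_J$ be the set of pairs assigned to $J$, and call $J$ *active* if $E_J\ne\emptyset$. If $J$ has level $i$ and $(a,b)\in E_J$, then

$$\psi_J(b)=1,\qquad a\notin J,\qquad\ell(a,z_J)\le\Delta_{i+s}. \tag{5.3}$$

The last bound holds because $J\cup\{a\}$ lies in one cell of level $j(e)+1\le i+s$.

**Blocks.** This step removes any dependence on the range of the weights. Join two vertices when their $\ell$-distance is at most $\Delta_{i+2s}$. Call the connected components the *blocks* of level $i$, and let $\kappa_i$ be their number. Each cell of level $i$ lies in one block of level $i$. By (5.1) and $2^s\ge n$, a block $K$ of level $i$ satisfies

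$$\mathrm{diam}_\ell K\le\Delta_{i+3s},\qquad w(\partial K)\le 2n\Delta_{i+2s}^{-2}\le\Delta_{i+s}^{-2}. \tag{5.4}$$

Let $P_K$ be a maximal subset of $K$ with pairwise $\ell$-distances greater than $\Delta_{i-s}$. By (5.4), each block of level $i-4s$ inside $K$ contains at most one point of $P_K$. Summing over all blocks of all levels,

$$\sum_K(|P_K|-1)\le\sum_i(\kappa_{i-4s}-\kappa_i)\le4sn.$$

Call $K$ *active* if it contains an active cell $J$ of its own level. For $(a,b)\in E_J$, both $a$ and $b$ lie in $K$ by (5.3). Each is within distance $\Delta_{i-s}\le4r_i$ of a point of $P_K$, and by padding that point lies in its own cell. Therefore $|P_K|\ge2$, and every active cell meets $P_K$. It follows that

$$\#\{\text{active cells}\}\le\sum_{K\text{ active}}|P_K|\le8sn. \tag{5.5}$$

From now on, all sums over cells or blocks range over active ones.

For a cell $J$ in a block $K$ of the same level $i$, define

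$$T_J=\{z_J\}\cup\{t\in K:\ \phi_J(t)<1,\text{ and }M_{bt}\ne0\text{ for some }b\text{ with }\psi_J(b)>0\}.$$

An entry $(b,t)$ appearing here satisfies $r_i<\ell(b,t)\le\Delta_{i+3s}$. So it appears at $O(s)$ levels, and for at most one cell at each level. Together with (5.5), this gives

$$\sum_J|T_J|=O(sk). \tag{5.6}$$

**Testing the Approximation.** Fix a block $K$ of level $i$. By (5.4), we may apply Theorem 3.2 with $P=P_K$, $\eta=\Delta_{i-s}$ and $D=\Delta_{i+s}$. Here $q=(6s+1)\lceil\log_2n\rceil=O(\lambda^2)$. We obtain one function $g$ for the block. For each of its cells $J$, we obtain a set $T_J'$ and a function $f_J$ from $T_J$. By item 3 and (5.3),

$$\rho(a,T_J')\le6f_J(a)+58q\Delta_{i-s}\qquad\text{for }(a,b)\in E_J. \tag{5.7}$$

Put $y_J=(1-\phi_J)f_J\ge0$. The supports of $\psi_J$ and $y_J$ are disjoint. If $\psi_J(b)>0$ and $y_J(t)>0$, then $t\in K\setminus T_J$ and $\phi_J(t)<1$, so $M_{bt}=0$. Hence $\psi_J^TMy_J=0$. The off-diagonal entries of $L$ are nonpositive, so with $Z=M-L$ and (5.3) we get

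$$\sum_{(a,b)\in E_J}w_{ab}f_J(a)\le-\psi_J^TLy_J=\psi_J^TZy_J. \tag{5.8}$$

Now sum over the cells of $K$ and separate the common function:

$$\sum_J\psi_J^TZy_J=\Big(\sum_J\psi_J\Big)^TZg-\sum_J\psi_J^TZ(g-y_J).$$

Let $\mathsf{cost}(K)$ be the total cost of these cells. An edge meets at most two of them, so $\mathcal E(\sum_J\psi_J)\le2\sum_J\mathcal E(\psi_J)$. By (2.1) and Cauchy–Schwarz,

$$\Delta_i\sum_J\psi_J^TZy_J\le\varepsilon\sqrt{\mathsf{cost}(K)}\,\Big(\sqrt{2\mathcal E(g)}+\sqrt{\textstyle\sum_J\mathcal E(g-y_J)}\Big). \tag{5.9}$$

To bound the last term, write $g-y_J=(g-f_J)+\phi_Jf_J$. Since $f_J(z_J)=0$, item 1 gives $f_J\le9q\Delta_i$ on $J$. On an edge $\{a,b\}$ with $b\in J$, the increment of $\phi_Jf_J$ is

$$f_J(b)\big(\phi_J(b)-\phi_J(a)\big)+\phi_J(a)\big(f_J(b)-f_J(a)\big).$$

On edges that miss $J$ it is zero. Let $\mathcal E_J$ denote the energy on the edges that meet $J$. Then

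$$\mathcal E(\phi_Jf_J)\le2(9q\Delta_i)^2\mathcal E(\phi_J)+4\mathcal E_J(g)+4\mathcal E(g-f_J).$$

Since $\sum_J\mathcal E_J(g)\le2\mathcal E(g)$, Theorem 3.2 yields

$$\mathcal E(g)+\sum_J\mathcal E(g-y_J)=O(q^2)\Big(|P_K|+\sum_J|T_J|+\mathsf{cost}(K)\Big).$$

Insert this in (5.9), use (5.8), and sum over all blocks by Cauchy–Schwarz. Write $\Delta_J=\Delta_i$ for a cell of level $i$. Claim 5.2, (5.5) and (5.6) give

$$\sum_J\Delta_J\sum_{(a,b)\in E_J}w_{ab}f_J(a)=O(\varepsilon q)\sqrt{\beta^2n}\,\sqrt{sk+\beta^2n}=O\big(\lambda^4\varepsilon\sqrt{nk}\big). \tag{5.10}$$

**Constructing the Subspace.** For a cell $J$ with parent $J^+$, put $c_J=F_{z_J}-F_{z_{J^+}}$, so that $\|c_J\|\le8\Delta_J$. With $K$ the block of $J$, define

$$W=\mathrm{span}\{\Gamma_vc_J^T:\ J\text{ active},\ v\in T_J'\cup(P_K\cap J)\}.$$

By (5.5) and (5.6), $\dim W=O(qsk)=O(\lambda^3k)$.

For $(a,b)\in E_J$, move $b$ to a nearest point of $P_K\cap J$ and $a$ to a nearest point of $T_J'$. By (5.7),

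$$\mathrm{dist}\big((\Gamma_b-\Gamma_a)c_J^T,W\big)\le48\Delta_Jf_J(a)+O(q8^{-s})\Delta_J^2. \tag{5.11}$$

Let $e=\{a,b\}\in E_1$ and $j=j(e)$. The two ends share a cell at level $j+1$, so telescoping gives

$$F_b-F_a=\sum_{i=j-s+1}^j\big(c_{\mathcal P_i(b)}-c_{\mathcal P_i(a)}\big)+\xi,\qquad\|\xi\|\le2\Delta_{j-s+1}.$$

By (5.1), $\sqrt nA_eU^{1/2}$ is therefore the sum of the $2s$ matrices in (5.11) that belong to $e$, plus a remainder of Frobenius norm at most $2\ell_e\Delta_{j-s+1}$. Using (5.2),

$$\sqrt n\sum_{e\in E_1}w_e\,\mathrm{dist}(A_eU^{1/2},W)\le48\sum_J\Delta_J\sum_{(a,b)\in E_J}w_{ab}f_J(a)+O(q\beta^28^{-s})\sum_ew_e\ell_e^2.$$

We have $q=O(2^s)$ and $\beta^24^{-s}\le\varepsilon$, so the last term is $O(\varepsilon n)$. As $n\le k$, (5.10) completes the proof of Theorem 5.1. □

# 6 The Sparsification Algorithm

The cells and test functions appear only in the analysis. The algorithm finds its steps by solving eigenvalue problems.

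**One Round.** The procedure $\mathtt{Thin}(H,\tau)$ takes a graph $H$ with $m\ge4$ edges and weights $h$. Define the matrices $A_e$ from $L_H$. Put $\alpha=2\ln(2n)/\tau$, and

$$B(x)=\alpha\sum_ex_eh_eA_e,\qquad\Phi(x)=\mathrm{Tr}\cosh B(x).$$

Call $e$ *alive* if $|x_e|<1$. Start at $x=0$, and repeat the following while more than $m/2$ edges are alive.

1. Let $X=\cosh B(x)/\Phi(x)$ and $U=\frac12(X+I/n)$.
2. Among unit vectors $y$ supported on alive edges with $\langle x,y\rangle=0$ and $\sinh B(x)\bullet B(y)=0$, choose one that minimizes $U\bullet B(y)^2$.
3. Replace $x$ by $x+\theta y$, where $\theta\le1$ is as large as possible subject to $x+\theta y\in[-1,1]^m$.

Finally, negate $x$ if necessary so that at least $m/4$ coordinates equal $-1$. Return the weights $(1+x_e)h_e$.

The output has at most $3m/4$ edges. By orthogonality, the step lengths satisfy $\sum\theta^2=\|x\|^2\le m$. Every step either has $\theta=1$ or reduces the number of alive edges, so there are at most $2m$ steps.

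**Lemma 6.1.** *There is an absolute constant $C$ with the following property. Let $0<\tau\le\varepsilon\le2$ and $k\ge n$. Suppose that $H$ is connected and has an $\varepsilon$-approximation with at most $k$ nonzero entries. If $m\tau^2\ge C\lambda^9\varepsilon^2k$, then $\mathtt{Thin}(H,\tau)$ returns a $\tau$-sparsifier of $H$.*

*Proof.* We first show that every step satisfies

$$U\bullet B(y)^2\le\frac{\ln(2n)}{2m}. \tag{6.1}$$

Apply Theorem 5.1 to $H$, $U$ and the set of alive edges. Let $R_e$ be the component of $h_eA_eU^{1/2}$ orthogonal to $W$. Then $|E_1|\ge m/4$ and $\sum_{e\in E_1}\|R_e\|_F\le S$, where $S=O(\lambda^4\varepsilon\sqrt k)$. So $\|R_e\|_F\le8S/m$ on a set $E_2\subseteq E_1$ of at least $m/8$ edges.

Consider the vectors $y\in\mathbb R^{E_2}$ that satisfy the two equations of step 2 and make $\sum_ey_eh_eA_eU^{1/2}$ orthogonal to $W$. For large $C$ we have $\dim W+2\le m/16$, so these vectors form a space of dimension at least $|E_2|/2$. On this space,

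$$U\bullet B(y)^2=\|B(y)U^{1/2}\|_F^2=\alpha^2\Big\|\sum_ey_eR_e\Big\|_F^2.$$

The last expression is a PSD form on $\mathbb R^{E_2}$ with trace at most $\alpha^2|E_2|(8S/m)^2$. Hence some unit vector in the space has value at most $128\alpha^2S^2/m^2$. This implies (6.1) as soon as $m\tau^2\ge1024S^2\ln(2n)$, which holds for large $C$.

By (6.1), $X\bullet B(y)^2\le\ln(2n)/m$ and $\|B(y)\|^2\le n\ln(2n)/m\le1$. We now use the usual local-norm estimate, as in [ALO15, proof of Theorem 3.1]. For symmetric $Y$ with $\|Y\|\le1$, the Golden–Thompson inequality and $e^Y\preceq I+Y+Y^2$ give

$$\mathrm{Tr}\,e^{\pm(B(x)+Y)}\le e^{\pm B(x)}\bullet(I\pm Y+Y^2).$$

Take $Y=\theta B(y)$ and average over the two signs. The linear term vanishes by step 2, so

$$\Phi(x+\theta y)\le\Phi(x)\big(1+\theta^2\ln(2n)/m\big).$$

Since $\Phi(0)=n$ and $\sum\theta^2\le m$, the final point has $\Phi(x)\le2n^2$. Thus $\|B(x)\|\le2\ln(2n)$, which means $\|\sum_ex_eh_eA_e\|\le\tau$. □

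**Proof of Theorem 1.** Try $m_*=4,8,16,\dots$, up to the first value that is at least $|E|$. For each value, start from $H=G$. While $H$ has $m>m_*$ edges, replace it by $\mathtt{Thin}(H,\tau)$ with

$$\tau=\frac\delta{16}\sqrt{m_*/m}.$$

Return the sparsest of the resulting graphs that is a $\delta$-sparsifier of $G$. The last trial returns $G$ itself, so one exists.

Fix $\varepsilon\in[\delta,\frac12]$ and an $\varepsilon$-approximation $M$ with $k=\mathrm{nnz}_\varepsilon(G)$ nonzero entries. It suffices to show that every trial with $m_*\ge4096\,C\lambda^9(\varepsilon/\delta)^2k$ succeeds.

Each round multiplies the number of edges by at most $3/4$. The values of $\tau$ in one trial therefore sum to at most $\frac\delta{16}\sum_{j\ge0}(3/4)^{j/2}<\delta/2$. Suppose that all rounds so far have met their error bounds. Then

$$(1-\delta/2)L_G\preceq L_H\preceq e^{\delta/2}L_G\preceq(1+\delta)L_G.$$

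So $H$ is connected, and $M$ is a $4\varepsilon$-approximation of $H$. Also $m\tau^2=\delta^2m_*/256\ge C\lambda^9(4\varepsilon)^2k$. By Lemma 6.1, applied with $4\varepsilon$, the next round meets its error bound too. By induction, the final graph is a $\delta$-sparsifier with at most $m_*$ edges. □

# Appendix

**Appendix roadmap.**

- Appendix A proves Lemma 3.1 and Claim 5.2.
- Appendix B gives the two constructions of Theorem 2.

# A Missing Proofs in Sections 3 and 5

*Proof of Lemma 3.1.* Call a set *separated* if its pairwise $\rho$-distances exceed $\sigma$. For $A\subseteq P$, let $\pi(A)$ be the largest size of a separated subset of $A$. Call $t\in A$ *exposed in $A$* if some $\varphi:V\to[0,\sigma]$ of energy at most 16 equals $\sigma$ at $t$ and vanishes on $\{a\in A:\rho(a,t)\ge3\sigma\}$. Let $A'$ be the set of points of $A$ that are not exposed.

We show that $\pi(A')<\pi(A)/2$ for nonempty $A$. Repeatedly removing the exposed points then exhausts $P$ in at most $\lceil\log_2n\rceil$ rounds. The removed sets are the required classes.

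Extend a largest separated subset $N'$ of $A'$ to a maximal separated subset $N$ of $A$. For $t\in N$, let $h_t$ be the harmonic extension of the indicator of $t$ from $N$. Its energy is the weighted degree of $t$ in the Schur complement onto $N$. Foster's identity for that graph gives

$$\sum_{t\in N}\mathcal E(h_t)\le2(|N|-1)/\sigma^2.$$

So fewer than $|N|/2$ points of $N$ have $\mathcal E(h_t)>4/\sigma^2$. We check that every other $t\in N$ is exposed.

Let $a\in A$ with $\rho(a,t)\ge3\sigma$. By maximality, some $z\in N$ has $\rho(a,z)\le\sigma$, and then $\rho(z,t)\ge2\sigma$. Let $u$ be harmonic outside $\{t,z\}$, with $u(t)=1$ and $u(z)=0$. The maximum principle gives $h_t\le u$, so

$$h_t(a)\le u(a)\le\rho(a,z)\sqrt{\mathcal E(u)}=\frac{\rho(a,z)}{\rho(t,z)}\le\frac12.$$

Thus $\varphi=\sigma(2h_t-1)_+$ vanishes at every such $a$, and its energy is at most $4\sigma^2\mathcal E(h_t)\le16$. We conclude that $|N'|<|N|/2\le\pi(A)/2$. □

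*Proof of Claim 5.2.* For each $j$, draw a partition from Lemma 2.1 for the metric $\ell$ with $\Delta=\Delta_j$. Use the trivial partition when $\Delta_{j-1}\ge\mathrm{diam}_\ell V$. Let $\mathcal P_i$ be the common refinement of the partitions with $j\ge i$.

Let $\nu(v)$ be the number of levels at which $v$ is not padded. By a union bound and $1-e^{-x}\le x$,

$$\mathbb E\,\nu(v)\le\sum_j\sum_{i\le j}\frac{16\Delta_i}{\beta\Delta_j}\ln\frac{|B(v,\Delta_j)|}{|B(v,\Delta_{j-1})|}=\frac{16}\beta\cdot\frac87\ln n<\frac18.$$

By Markov's inequality and (5.1), each of the following events has probability greater than $\frac12$:

- at least half of the edges $\{a,b\}\in E_0$ have $\nu(a)=\nu(b)=0$;
- $\sum_{e=\{a,b\}\in E}w_e\ell_e^2\,(\nu(a)+\nu(b))\le n$.

Fix an outcome in which both hold.

An edge $e=\{a,b\}$ contributes at most $4w_e\Delta_i^2\min\{1,\ell_e/r_i\}^2$ to the total cost of level $i$. Over the levels with $r_i<\ell_e$, these bounds form a geometric series with sum $O(\beta^2w_e\ell_e^2)$.

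If $r_i\ge\ell_e$ and $a$ is padded at level $i$, then both ends lie in one cell $J$, and $\phi_J=\psi_J=1$ at both. The contribution is then zero. At most $\nu(a)$ levels remain, and each contributes at most $64\beta^2w_e\ell_e^2$. Summing over $e$ gives $O(\beta^2n)$. □

# B Proof of Theorem 2

**The Graph for Part (a).** Let $d$ be large and $N=2^dd$. Start from the torus $\mathbb Z_N^d$ with unit-weight edges $\{z,z+\mathbf e_j\}$. Put $v_j=d\mathbf e_j-\mathbf 1$, so that $\sum_jv_j=0$.

For each torus vertex $z$ and each $s\in\{1,2,4,\dots,2^{d-1}\}$, add an *outer* vertex $(z,s)$. Join it to the $d$ distinct vertices $z+sv_j$ by edges of weight $\mu_s/d$, where $\mu_s=1/(d^3s^2)$. The resulting graph $G$ has $n=(d+1)N^d$ vertices, so $d=\Theta(\sqrt{\log n})$.

**A Sparse Approximation.** Form $G'$ by joining $(z,s)$ only to $z$ instead, with weight $\mu_s$. Its Laplacian has at most $5n$ nonzero entries.

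Consider a function with values $f(z)$ on the torus and $y_s(z)$ on the outer vertices. Put $(Q_sf)(z)=f(z)-\frac1d\sum_jf(z+sv_j)$. Expanding the two energies gives

$$\mathcal E_G-\mathcal E_{G'}=2\sum_s\mu_s\langle y_s-f,Q_sf\rangle+2\sum_s\mu_s\langle f,Q_sf\rangle. \tag{B.1}$$

At a frequency $\omega\in[-\pi,\pi]^d$, the torus Laplacian has eigenvalue at least $4\|\omega\|^2/\pi^2$. We have $\sum_j\langle\omega,v_j\rangle=0$ and $\sum_j\langle\omega,v_j\rangle^2\le d^2\|\omega\|^2$. So the eigenvalue of $Q_s$ satisfies $|\widehat Q_s(\omega)|\le\min\{2,s^2d\|\omega\|^2/2\}$. Summing over the $d$ values of $s$,

$$\sum_s\mu_s|\widehat Q_s(\omega)|\le\frac{\|\omega\|^2}{2d},\qquad\sum_s\mu_s|\widehat Q_s(\omega)|^2\le\frac1{d^3}\sum_s\min\Big\{\frac4{s^2},\frac{s^2d^2\|\omega\|^4}4\Big\}=O\Big(\frac{\|\omega\|^2}{d^2}\Big).$$

The energy $\mathcal E_{G'}$ is the torus energy of $f$ plus $\sum_s\mu_s\|y_s-f\|^2$. By Parseval and Cauchy–Schwarz, (B.1) is at most $O(1/d)\,\mathcal E_{G'}$ in absolute value. Hence $L_{G'}$ is an $\varepsilon$-approximation of $G$ for $\varepsilon=C'/d$, with $C'$ an absolute constant. We take $d$ large enough that $\varepsilon\le\frac12$.

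**No Sparse Subgraph.** Let $H$ be an $\varepsilon$-sparsifier of $G$, and put $Z=L_H-L_G$. For an outer vertex $a=(z,s)$, let $h_{a,1},\dots,h_{a,d}$ be its edge weights in $H$. Their sum $h_a$ is at least $\mu_s/2$. Let $t_a$ be the number of nonzero ones.

Let $f_j(z)=e^{2\pi\mathrm iz_j/N}$ on the torus, and extend $f_j$ harmonically in $G$ to the outer vertices. Comparing with the extension $y_s=f_j$ and using $L_G\preceq2L_{G'}$, we get $\mathcal E_G(f_j)\le8\pi^2N^{d-2}$.

The outer vertices form an independent set. Apply (2.1) with $x$ supported on them and $y$ the real or imaginary part of $f_j$. Optimizing over $x$ gives

$$\sum_{a=(z,s)}\frac{|(Zf_j)(a)|^2}{\mu_s}\le8\pi^2\varepsilon^2N^{d-2}. \tag{B.2}$$

The function $f_j$ takes the same value at all neighbors of $a$ except the $j$-th. There it is multiplied by $1+\zeta_s$, where $\zeta_s=e^{2\pi\mathrm isd/N}-1$ and $|\zeta_s|\ge4sd/N$. Therefore $|(Zf_j)(a)|=|\zeta_s|\,|h_{a,j}-h_a/d|$, and

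$$\sum_j\frac{|(Zf_j)(a)|^2}{\mu_s}\ge\frac{|\zeta_s|^2h_a^2}{\mu_s}\Big(\frac1{t_a}-\frac1d\Big)\ge\frac4{dN^2}\Big(\frac1{t_a}-\frac1d\Big).$$

Sum this over the $dN^d$ outer vertices, and compare with (B.2) summed over $j$. The average of $1/t_a$ is at most $1/d+2\pi^2\varepsilon^2d=O(1/d)$. By convexity, the average of $t_a$ is $\Omega(d)$. So $H$ has $\Omega(dn)=\Omega(n\sqrt{\log n})$ edges.

**Part (b).** Let $n=2r$ with $r\ge4$ a power of two, and let $Q$ be an $r\times r$ orthogonal matrix with entries $\pm r^{-1/2}$. Put $\varepsilon=r^{-1/2}$ and

$$B=I+\frac\varepsilon2\begin{pmatrix}0&Q\\Q^T&0\end{pmatrix}.$$

This matrix is strictly diagonally dominant, and $(1-\varepsilon)B\preceq I\preceq(1+\varepsilon)B$.

Suppose that $(1-\varepsilon/8)B\preceq M\preceq(1+\varepsilon/8)B$. Then $\|M-B\|\le\varepsilon/4$, so each row of $M-B$ has squared length at most $\varepsilon^2/16$. Each row of $B$ has $r$ off-diagonal entries of square $\varepsilon^2/(4r)$, and $M$ can vanish on at most $r/4$ of them. Hence $M$ has at least $3n^2/8$ nonzero entries. □
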